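# Short Proofs for Minimax Expected Measure Confidence Sets

Claude

*Autonomous unpublished manuscript*

## 1 Summary

We give short proofs of the three principal results of Evans, Hansen and Stark [2003] on $1-\alpha$ confidence sets with minimax expected measure.

1. In a dominated model, Bayes/minimax duality holds over every convex, weak-star compact class of procedures.
2. For a log-concave shift family with parameter in $[-\tau,\tau]$ and $\alpha<1/2$, a truncated Pratt interval is minimax if $\tau$ is at most the distance between the $\alpha$ and $1-\alpha$ quantiles.
3. For a bounded normal mean with unknown variance and $\alpha<1/2$, the Studentized version is minimax among scale-invariant procedures, under their bound on $\tau/\sigma$.

The first proof is a least-squares argument. The other two use a pointwise inequality and are independent of the first. No minimax theorem or theory of total positivity is invoked.

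Two of the original assertions are false as printed, and we prove amended versions. Duality needs convexity. The converse to (2) for symmetric densities has one exception, which we identify exactly and which requires $\alpha>1/3$.

## 2 Introduction

The expected measure of a confidence set is the integral of its probabilities of covering the various parameter values [Ghosh, 1961, Pratt, 1961]. Inverting most powerful tests therefore minimizes expected measure at a chosen point, or on average over a prior. Evans, Hansen and Stark [2003, 2005], hereafter EHS, minimized the worst case instead. Bryan et al. [2007] and Schafer and Stark [2009] developed numerical methods for that problem. We know of no other proofs of the two explicit minimax results of EHS. Our numbering and corrections refer to the 2003 report; we have not checked them against the text of the journal version.

### 2.1 The bounded normal mean

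The simplest case shows the plan. Let $X\sim\mathcal N(\theta,1)$ with $|\theta|\le\tau\le2z$, where $z=z_{1-\alpha}$. The truncated Pratt interval
$$[\,0\wedge(X-z),\ 0\vee(X+z)\,]\cap[-\tau,\tau]$$
has length $\max\{\tau,\min\{2\tau,\,2z,\,\tau+z-|X|\}\}$. This is nonincreasing in $|X|$, so its expectation is largest at $\theta=0$. At $\theta=0$ no competitor has smaller expected measure, by the Neyman–Pearson lemma. Hence the interval is minimax.

### 2.2 What is simplified

| Result | Ingredients in EHS | Ingredients here |
|---|---|---|
| Theorem 1 | The minimax theorem of Kneser [1952], Fan [1953] and Sion [1958]; a semicontinuity lemma | Minimizing a sum of squares |
| Theorem 2 | Variation diminution [Karlin, 1968]; a lemma on Bayes rules; Theorem 1 | One pointwise inequality, used twice |
| Theorem 3 | Theorem 1; compactness of the invariant class; variation diminution; a long count of zeros of a derivative | The same inequality, and $\log\frac{1+r}{1-r}\ge2r$ |

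Several devices are borrowed. Squared positive parts appear in the minimax proofs of Brown and von Neumann [1950] and Nikaidô [1959]; see also Calder [2025]. Reducing to finitely many constraints by compactness is standard. Lemma 1 is the classical single-crossing form of the Neyman–Pearson argument; compare Karlin and Rubin [1956]. The risk derivative (9) and the odd function in §4.3 are due to EHS.

Our contribution is to show that these elementary devices suffice. We also supply the reflection inequality (14), which replaces the longest calculation in EHS, a simpler form of the hypothesis of Theorem 2, and a complete proof of its converse.

### 2.3 Outline

§3 states the results and §4 proves them. Appendix A records the differences from the printed statements, with counterexamples.

## 3 Principal Results

### 3.1 Framework, notation and assumptions

Let $(\Theta,\nu)$ and $(\mathcal X,\mu)$ be $\sigma$-finite measure spaces. For $\theta\in\Theta$, let $\mathbb P_\theta$ have $\mu$-density $f_\theta(x)$, jointly measurable in $(\theta,x)$.

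A *procedure* is a jointly measurable $d:\Theta\times\mathcal X\to[0,1]$, where $d(\zeta,x)$ is the chance that the confidence set contains $\zeta$ when $X=x$. Procedures form a subset $\mathcal D$ of $L_\infty[\nu\times\mu]$. For $0<\alpha<1$, put
$$\mathcal D_\alpha=\{d\in\mathcal D:\ \mathbb E_\zeta d(\zeta,X)\ge1-\alpha\ \text{ for $\nu$-almost every }\zeta\}.$$
The *risk* of $d$ is its expected measure,
$$\mathbb L_\theta(d)=\int_\Theta\mathbb E_\theta d(\zeta,X)\,\nu(d\zeta)\in[0,\infty].\tag{1}$$
Write $\mathbb L_\Theta(d)=\sup_\theta\mathbb L_\theta(d)$. For $\pi$ in the set $\Pi$ of probability measures on $\Theta$, write $\mathbb L_\pi(d)=\int\mathbb L_\theta(d)\,\pi(d\theta)$. Unless another class is named, *minimax* means minimizing $\mathbb L_\Theta$ over $\mathcal D_\alpha$.

### 3.2 Bayes/minimax duality

**Theorem 1** *If $\widetilde{\mathcal D}\subset\mathcal D$ is nonempty, convex and weak-star compact, then*
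$$\min_{d\in\widetilde{\mathcal D}}\mathbb L_\Theta(d)=\sup_{\pi\in\Pi}\inf_{d\in\widetilde{\mathcal D}}\mathbb L_\pi(d).$$
*The supremum may be restricted to finitely supported priors.*

For $\pi\in\Pi$, let $f_\pi=\int f_\theta\,\pi(d\theta)$ and
$$\lambda_\zeta=\inf\{\lambda\ge0:\mathbb P_\zeta(f_\pi\le\lambda f_\zeta)\ge1-\alpha\}.$$
Let $d^\pi(\zeta,x)$ equal $1$, $c_\zeta$ or $0$ according as $f_\pi(x)$ is less than, equal to or greater than $\lambda_\zeta f_\zeta(x)$. Here $c_\zeta$ is chosen to make the coverage exactly $1-\alpha$, and is $0$ if ties have $\mathbb P_\zeta$-probability zero.

**Corollary 1** $\ \min_{d\in\mathcal D_\alpha}\mathbb L_\Theta(d)=\sup_{\pi\in\Pi}\mathbb L_\pi(d^\pi)$.

### 3.3 Bounded shift parameters

Let $\Theta=[-\tau,\tau]$ with $\tau>0$, let $\nu$ and $\mu$ be Lebesgue measure, and let $f_\theta(x)=f(x-\theta)$. Assume, with EHS, monotone likelihood ratios:
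$$f_\theta(x)f_\zeta(y)\le f_\zeta(x)f_\theta(y)\qquad(x<y,\ \zeta<\theta).\tag{2}$$
This is equivalent to log-concavity of $f$ [Lehmann, 1986, p. 509].

Let $F$ be the cdf of $f$, let $0<\alpha<1/2$, and let $a<b$ be the $\alpha$ and $1-\alpha$ quantiles. Log-concavity makes $f$ positive on a neighborhood of $[a,b]$. The *truncated Pratt procedure* at $\eta\in\Theta$ is
$$d^\eta(\zeta,x)=\begin{cases}1[x\le\zeta+b],&\zeta\le\eta,\\ 1[x\ge\zeta+a],&\zeta>\eta.\end{cases}\tag{3}$$
Its coverage is $1-\alpha$. Choose $\eta$ so that
$$F(a+\tau-\eta)-F(a)=F(b)-F(b-\tau-\eta).\tag{4}$$
A solution exists by the intermediate value theorem. When $f$ is even, we take $\eta=0$.

**Theorem 2** *Let $f$ be log-concave, let $0<\alpha<1/2$, and let $\eta$ satisfy (4).*

*(a) The conditions $\tau\le b-a$ and $\tau+|\eta|\le b-a$ are equivalent. When they hold, $d^\eta$ is minimax, and the minimax risk is*
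$$\int_{-\tau}^{\eta}F(\zeta+b-\eta)\,d\zeta+\int_\eta^\tau[1-F(\zeta+a-\eta)]\,d\zeta.\tag{5}$$

*(b) Suppose that $f$ is even and $\tau>2b$. Then $d^0$ is not minimax unless $f$ is constant on $(b-2\tau,\,2\tau-b)$. In that case, which requires $\alpha>1/3$, it is minimax.*

A density symmetric about another point reduces to an even one by shifting the datum. Taking $f$ to be the standard normal density gives the following.

**Corollary 2** *For $X\sim\mathcal N(\theta,1)$, $|\theta|\le\tau$ and $0<\alpha<1/2$, the procedure $d^0$ is minimax if and only if $\tau\le2z_{1-\alpha}$. The minimax risk is then $2\int_0^\tau\Phi(z_{1-\alpha}-\zeta)\,d\zeta$.*

### 3.4 The bounded normal mean with unknown variance

Let $\bar X\sim\mathcal N(\theta,\sigma^2/n)$ and $(n-1)S^2/\sigma^2\sim\chi^2_{n-1}$ be independent, with $|\theta|\le\tau$ and $n\ge2$. Put $T_\zeta=\sqrt n(\bar X-\zeta)/S$. As in EHS, the *scale-invariant* class $\mathcal D_{\alpha,i}$ consists of the $1-\alpha$ procedures that decide on $\zeta$ using the data only through $T_\zeta$.

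Let $t$ be the $1-\alpha$ quantile of Student's distribution with $n-1$ degrees of freedom. Define $d^{\rm TP}\in\mathcal D_{\alpha,i}$ to be $1[T_\zeta\le t]$ for $\zeta\le0$ and $1[T_\zeta\ge-t]$ for $\zeta>0$.

**Theorem 3** *Let $0<\alpha<1/2$, and fix $\sigma$ with*
$$\frac\tau\sigma\le2t\sqrt{\frac{n-2}{n(n-1)}}.\tag{6}$$
*Then $d^{\rm TP}$ minimizes the maximum over $|\theta|\le\tau$ of expected Lebesgue measure within $\mathcal D_{\alpha,i}$. The minimum is $2\int_0^\tau H_{\zeta\sqrt n/\sigma}(t)\,d\zeta$, where $H_m$ is the noncentral $t$ cdf with $n-1$ degrees of freedom and noncentrality $m$.*

## 4 Proofs

### 4.1 Theorem 1

Let $v$ be the supremum of $\inf_{d\in\widetilde{\mathcal D}}\mathbb L_\pi(d)$ over finitely supported $\pi$. Since $\mathbb L_\pi\le\mathbb L_\Theta$ for every $\pi\in\Pi$, it suffices to find $d\in\widetilde{\mathcal D}$ with $\mathbb L_\Theta(d)\le v$. We may assume $v<\infty$.

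For $\theta\in\Theta$ and $\nu(A)<\infty$, restrict the integral (1) to $A$. This gives a linear functional $\ell(d)$, which is weak-star continuous because its kernel $1_A(\zeta)f_\theta(x)$ is integrable. By $\sigma$-finiteness, we need $\ell(d)\le v$ for all such $\ell$. By compactness, it is enough to treat finitely many, say $\ell_1,\dots,\ell_k$, belonging to $\theta_1,\dots,\theta_k$.

Let $d$ minimize $\sum_i(\ell_i(d)-v)_+^2$ over $\widetilde{\mathcal D}$, and put $w_i=(\ell_i(d)-v)_+$. For any $e\in\widetilde{\mathcal D}$, the derivative of this sum at $d$ along the segment toward $e$ is nonnegative. Thus
$$\sum_i w_i\mathbb L_{\theta_i}(e)\ \ge\ \sum_i w_i\ell_i(e)\ \ge\ \sum_i w_i\ell_i(d)\ =\ v\sum_i w_i+\sum_i w_i^2 .$$
If some $w_i$ were positive, the prior with masses proportional to $w_i$ at $\theta_i$ would have $\inf_e\mathbb L_\pi(e)>v$, a contradiction. So $\ell_i(d)\le v$ for every $i$. $\square$

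**Proof of Corollary 1.** By the Banach–Alaoglu theorem (closed balls in a dual space are weak-star compact), $\mathcal D$ is compact. The class $\mathcal D_\alpha$ is cut out of it by the weak-star closed half-spaces
$$\int_A\mathbb E_\zeta d(\zeta,X)\,\nu(d\zeta)\ge(1-\alpha)\nu(A),\qquad\nu(A)<\infty.$$
So Theorem 1 applies to $\mathcal D_\alpha$.

Fubini's theorem makes $\lambda_\zeta$ and $c_\zeta$ measurable, so $d^\pi\in\mathcal D_\alpha$. For $d\in\mathcal D_\alpha$ we have $(d-d^\pi)(f_\pi-\lambda_\zeta f_\zeta)\ge0$ pointwise. Integrating in $x$ gives $\int d\,f_\pi\,d\mu\ge\int d^\pi f_\pi\,d\mu$ for almost every $\zeta$. Integrating in $\zeta$ gives $\mathbb L_\pi(d)\ge\mathbb L_\pi(d^\pi)$. $\square$

### 4.2 Theorem 2

**Lemma 1** *Let $p_0,p_1$ be densities on the line, with $p_0(c)>0$, and put $k=p_1(c)/p_0(c)$. Let $h$ be bounded and measurable, nonnegative to the left of $c$ and nonpositive to the right. If $p_1/p_0$ is nondecreasing, in the sense of (2), then*
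$$\int hp_1\le k\int hp_0 .$$
*If it is nonincreasing, the reverse inequality holds.*

**Proof.** Away from $c$, the product $h\,(p_1-kp_0)$ is nonpositive in the first case and nonnegative in the second. $\square$

**Proof of (a).** Put $R(\theta)=\mathbb L_\theta(d^\eta)$. We show that
$$\mathbb L_\theta(d^\eta)\le\mathbb L_\eta(d^\eta)\le\mathbb L_\eta(d)\qquad(\theta\in\Theta,\ d\in\mathcal D_\alpha),\tag{7}$$
which makes $d^\eta$ minimax with maximum risk $R(\eta)$.

*The second inequality* holds for every $\tau$. Fix $\zeta$ at which $d$ has coverage at least $1-\alpha$, and apply Lemma 1 with $p_0=f_\zeta$ and $p_1=f_\eta$.

- If $\zeta<\eta$, take $h=(d^\eta-d)(\zeta,\cdot)$ and $c=\zeta+b$. Then $\mathbb E_\zeta h\le0$, so $\mathbb E_\eta h\le0$.
- If $\zeta>\eta$, take $h=(d-d^\eta)(\zeta,\cdot)$ and $c=\zeta+a$. Then $\mathbb E_\zeta h\ge0$, so $\mathbb E_\eta h\ge0$.

In both cases $\mathbb E_\eta d^\eta(\zeta,X)\le\mathbb E_\eta d(\zeta,X)$. Now integrate over $\zeta$.

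*The first inequality.* By (1) and (3),
$$R(\theta)=\int_{-\tau}^\eta F(\zeta+b-\theta)\,d\zeta+\int_\eta^\tau[1-F(\zeta+a-\theta)]\,d\zeta.\tag{8}$$
In particular, $R(\eta)$ equals (5). Since $F$ is continuous,
$$R'(\theta)=\mathbb P_\theta(A)-\mathbb P_\theta(B),\qquad A=[\eta+a,\ \tau+a],\quad B=[b-\tau,\ \eta+b].\tag{9}$$
Equation (4) says that $\mathbb P_\eta(A)=\mathbb P_\eta(B)$.

The interval $J=[\eta+a,\eta+b]$ shares its left endpoint with $A$ and its right endpoint with $B$, and $f_\eta>0$ near $J$. So each of $A,B$ lies in $J$ exactly when its $\mathbb P_\eta$-probability is at most $\mathbb P_\eta(J)$. Hence both lie in $J$ or neither does. Their lengths are $\tau\mp\eta$. If $\tau\le b-a$, the shorter lies in $J$, so both do, and $\tau+|\eta|\le b-a$. The reverse implication is trivial.

With $A,B\subset J$, the function $h=1_A-1_B$ is nonnegative to the left of $c=\tau+a\in J$ and nonpositive to the right. Also $\mathbb E_\eta h=0$. Lemma 1 with $p_0=f_\eta$ and $p_1=f_\theta$ gives $R'(\theta)\le0$ for $\theta\ge\eta$ and $R'(\theta)\ge0$ for $\theta\le\eta$. This proves (7). $\square$

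**Proof of (b).** Now $\eta=0$ and $a=-b$. The risk $R$ is even, and $f$ is nonincreasing on $[0,\infty)$. Put $I=(b,\tau-b)$. Cancelling $[-b,b]$ in (9) gives
$$R'(\theta)=\int_I[f(x-\theta)-f(x+\theta)]\,dx\ge0\qquad(\theta\ge0).\tag{10}$$

Suppose $f$ is constant on $(b-2\tau,2\tau-b)$. Then $R$ is constant on $\Theta$, so (7) holds and $d^0$ is minimax. This interval is more than three times as long as $[-b,b]$, so $3(1-2\alpha)<1$, that is, $\alpha>1/3$.

Suppose instead that $f$ is not constant there. Because $\tau-I=I$,
$$\gamma\equiv R'(\tau)=\mathbb P_0(I)-\mathbb P_0(I+\tau).$$
If $\gamma=0$, monotonicity would make $f$ a positive constant on $(b,2\tau-b)$. Being even and log-concave, $f$ would then be constant on $(b-2\tau,2\tau-b)$. So $\gamma>0$.

We improve $d^0$ by altering its tests near $\zeta=0$. Put
$$\psi(y)=1[-y\in I]-\frac{\mathbb P_0(I)}{\alpha}\,1[y>b],\qquad\Psi(\theta)=\mathbb E_\theta\psi(X).$$
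Since $\mathbb P_0(I)\le\alpha$, we have $0\le1[y\ge-b]+\psi(y)\le1$. The function $\Psi$ is continuous, with $|\Psi|\le1$ and $\Psi(0)=0$. Since $f(b-s)\ge f(b+s)$ for $s\ge0$, we have $\mathbb P_\tau(X>b)+\mathbb P_{-\tau}(X>b)\ge2\alpha$. Therefore
$$\Psi(\tau)+\Psi(-\tau)\le\mathbb P_0(I+\tau)+\mathbb P_0(I)-2\mathbb P_0(I)=-\gamma.\tag{11}$$

Obtain $d$ from $d^0$ by adding $\psi(x-\zeta)$ for $0<\zeta<\varepsilon$ and $\psi(\zeta-x)$ for $-\varepsilon<\zeta<0$. Then $d\in\mathcal D_\alpha$, and
$$\mathbb L_\theta(d)=R(\theta)+\int_0^\varepsilon[\Psi(\theta-\zeta)+\Psi(-\theta-\zeta)]\,d\zeta .$$
By (11), there is $r\in(0,\tau)$ such that the integrand is at most $-\gamma/2$ when $\tau-r\le|\theta|\le\tau$ and $0<\zeta<r$. By (10) and $\gamma>0$, we have $R(\tau-r)<R(\tau)$. So for small $\varepsilon>0$,
$$\mathbb L_\Theta(d)\le\max\{R(\tau)-\gamma\varepsilon/2,\ R(\tau-r)+2\varepsilon\}<R(\tau)=\mathbb L_\Theta(d^0).\qquad\square$$

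### 4.3 Theorem 3

Fix $\sigma$ and let $R(\theta)$ be the risk of $d^{\rm TP}$. We prove (7) again, with $\eta=0$ and $d\in\mathcal D_{\alpha,i}$.

*The second inequality.* The statistic $T_\zeta$ is central $t$ when $\theta=\zeta$, and has noncentrality $m=-\zeta\sqrt n/\sigma$ when $\theta=0$. Write the normal and chi variables defining it in polar coordinates. The ratio of the noncentral to the central density at $y$ is then seen to be proportional to
$$\int_0^\infty r^{n-1}\exp\Big(-\frac{r^2}2+\frac{mry}{\sqrt{n-1+y^2}}\Big)\,dr .$$
This increases in $y$ for $\zeta<0$ and decreases for $\zeta>0$. Lemma 1 applies as in §4.2, with $c=t$ and $c=-t$ respectively. Thus $d^{\rm TP}$ minimizes the risk at $0$. By (1) and symmetry, $R(0)=2\int_0^\tau H_{\zeta\sqrt n/\sigma}(t)\,d\zeta$.

*The first inequality.* Let $C=tS/\sqrt n$, which is independent of $\bar X$. Given $C$, the procedure is (3) applied to $\bar X$, with $\eta=0$ and $b=-a=C$. The bounded derivative (9) may be averaged over $C$, giving
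$$R'(\theta)=\mathbb E_\theta h(\bar X),\qquad h(x)=\mathbb P(-C\le x\le\tau-C)-\mathbb P(C-\tau\le x\le C).\tag{12}$$
The function $h$ is odd, so $\mathbb E_0h(\bar X)=0$. By Lemma 1 with $c=0$, it suffices to show that $h(x)\le0$ for $x>0$.

Let $G$ and $g$ be the cdf and density of $C$. For $x>0$,
$$h(x)=G(\tau-x)+G(x)-G(\tau+x).$$
This is nonpositive if $x\ge\tau$. If $x<\tau$, put $s=\min(x,\tau-x)\le\tau/2$. Then
$$h(x)\le G(\tau-s)+G(s)-G(\tau)=\int_0^s[g(y)-g(\tau-y)]\,dy.\tag{13}$$
Now $g(y)\propto y^{n-2}e^{-y^2/(2\kappa^2)}$ with $\kappa^2=t^2\sigma^2/(n(n-1))$, and (6) says exactly that $\tau^2\le4(n-2)\kappa^2$. Writing $y=\tau(1-r)/2$ with $0<r<1$,
$$\log\frac{g(\tau-y)}{g(y)}=(n-2)\log\frac{1+r}{1-r}-\frac{\tau^2r}{2\kappa^2}\ \ge\ r\Big(2(n-2)-\frac{\tau^2}{2\kappa^2}\Big)\ \ge\ 0.\tag{14}$$
So the integrand in (13) is nonpositive. $\square$

## A Differences from the printed statements

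**Convexity in Theorem 1.** EHS omit this hypothesis, although their application satisfies it. It cannot be dropped. Let $\Theta=\mathcal X=\{0,1\}$ with counting measures, let $X=\theta$ almost surely, and let $\widetilde{\mathcal D}=\{d_0,d_1\}$ with $d_i(\zeta,x)=1[x=i]$. Then $\mathbb L_\theta(d_i)=2\cdot1[\theta=i]$, and the two sides of the duality are $2$ and $1$.

**The converse in Theorem 2.** EHS assert it for every symmetric $f$ with monotone likelihood ratios. Take $f$ uniform on $[-1/2,1/2]$, $\alpha=0.4$ and $\tau=0.25$. Then $b=0.1$ and $\tau>2b$, yet $d^0$ is minimax by Theorem 2(b), with constant risk $0.2375$. Their argument shows that the risk of $d^0$ is smallest at $0$, which alone does not produce a better procedure.

**The choice of $\eta$.** EHS treat their equations (21) and (22) as equivalent. In our notation, the first says $R'(0)=0$ and the second says $R'(\eta)=0$. Their proof uses the second, which is our (4). Likewise, their value (24) is $R(0)$, whereas their proof yields $R(\eta)$, our (5). These differences vanish when $\eta=0$.

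**Misprints in Theorem 3.** We read $\alpha<1/2$ for the printed $\alpha\in(1/2,1)$, under which (6) cannot hold. We also restore the factor $\sqrt n$ in the $t$ statistic.

## References

G.W. Brown and J. von Neumann. Solutions of games by differential equations. In *Contributions to the Theory of Games*, Ann. Math. Studies 24, pages 73–79. Princeton Univ. Press, 1950.

B. Bryan, H.B. McMahan, C.M. Schafer, and J. Schneider. Efficiently computing minimax expected-size confidence regions. In *Proc. Int. Conf. Machine Learning*, 2007.

J. Calder. An elementary proof of a minimax theorem. arXiv:2511.19416, 2025.

S.N. Evans, B.B. Hansen, and P.B. Stark. Minimax expected measure confidence sets for restricted location parameters. Technical Report 617, Department of Statistics, University of California, Berkeley, 2003. Journal version: *Bernoulli*, 11:571–590, 2005.

K. Fan. Minimax theorems. *Proc. Natl. Acad. Sci.*, 39:42–47, 1953.

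J.K. Ghosh. On the relation among shortest confidence intervals of different types. *Calcutta Stat. Assoc. Bull.*, 10:147–152, 1961.

S. Karlin. *Total Positivity*, volume 1. Stanford Univ. Press, 1968.

S. Karlin and H. Rubin. The theory of decision procedures for distributions with monotone likelihood ratio. *Ann. Math. Stat.*, 27:272–299, 1956.

H. Kneser. Sur un théorème fondamental de la théorie des jeux. *C.R. Acad. Sci. Paris*, 234:2418–2420, 1952.

E.L. Lehmann. *Testing Statistical Hypotheses*. Wiley, 2nd edition, 1986.

H. Nikaidô. On a method of proof for the minimax theorem. *Proc. Amer. Math. Soc.*, 10:205–212, 1959.

J.W. Pratt. Length of confidence intervals. *J. Am. Stat. Assoc.*, 56:549–567, 1961.

C.M. Schafer and P.B. Stark. Constructing confidence regions of optimal expected size. *J. Am. Stat. Assoc.*, 104:1080–1089, 2009.

M. Sion. On general minimax theorems. *Pacific J. Math.*, 8:171–176, 1958.
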